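# Data-regularized operator learning without the curse of dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization replaces an ill-posed inverse problem by a stable map from measurements to parameters, and data-regularized operator learning (DaROL) trains a neural network on $n$ values of this map. The existing error estimate uses only Lipschitz continuity, so with $d$ measurements it cannot give a rate better than $n^{-2/d}$. We remove this barrier for both regularizers used in DaROL. For the LASSO with a well-conditioned matrix and $d_a$ unknowns, the minimax learning error has order $d_a/n$. For the Bayesian conditional mean with Gaussian noise, we allow any bounded prior and any bounded forward map. Empirical risk minimization over an explicit class of ReLU networks then has error at most $(d/(n\,k!))^{1-o(1)}$, where $k$ is the largest integer with $\binom{d+k}{d}\le n$. No method improves on this by more than a factor $(n\,k!)^{o(1)}$, uniformly in the dimension.

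## 1 Introduction

Many tasks in science require a coefficient or a source of a partial differential equation to be inferred from observations of its solution. After discretization, the observations are
$$m=f(a)+\varepsilon,\qquad a\in\mathcal A\subset\mathbb R^{d_a},\quad m\in\mathbb R^{d},$$
where $f$ is the forward map and $\varepsilon$ is noise. Since $f^{-1}$ may be unstable or undefined, one uses a regularized inverse $g=f^{-1}_{\rm reg}$, such as a Tikhonov minimizer or a Bayesian conditional mean. Each evaluation of $g$ requires solving an optimization or sampling problem.

Chen, Wang and Yang [5] proposed to compute $n$ pairs $(m_i,g(m_i))$ offline and fit a network to them. They study the LASSO and the conditional mean. Their main result, Theorem 6, bounds the mean squared learning error of a Lipschitz $g$ by terms of order
$$d_a(pL)^{-4/d}\qquad\text{and}\qquad d_aM_F^{cd}\,n^{-1/2}.\tag{1}$$
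Here $p$ and $L$ measure width and depth, and $M_F$ bounds the weight matrices. Optimal or nearly optimal ReLU estimators for Lipschitz regression have since been found [12, 18]. However, even with exact labels, no method beats $n^{-2/d}$ on the Lipschitz class [14]. Escaping this rate requires more information about $g$.

Several works use such information. Herrmann, Schwab and Zech [11] prove that posterior expectations under Gaussian noise are holomorphic in the data and deduce exponential approximation rates for ReLU networks. Their results concern network size, not learning from samples. Learning theory for holomorphic operators gives algebraic rates when the input coordinates have decaying importance [1, 3], which we do not assume. Empirical Bayes theory treats $f(a)=a$ with unlabelled samples; in fixed dimension, the sharp rate for sub-Gaussian priors is $(\log n)^{d+1}/n$ [15]. Rates of the form $\exp(-cn^{1/d}\log n)$ are classical for Gaussian kernel spaces on bounded domains of fixed dimension [19]. For the LASSO, unrolled networks [10] have generalization bounds based on covering the space of their weights [2, 6].

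We show that the regularized data place convex constraints on suitably chosen unknowns. For the LASSO these constraints are the optimality conditions. For the conditional mean they appear after clearing denominators. To our knowledge, the resulting sharp rates are new.

**Main Contributions.**

- **Tikhonov regularized data.** For the LASSO with a matrix of full column rank, we replace (1) by $e^{-cL}+d_a/n$ and show that $d_a/n$ is optimal (Theorem 1).
- **Bayesian regularized data.** For a Gaussian likelihood and any compactly supported input law, we replace (1) by $1/N+e^{-c\sqrt L}+(\log n)/n$, for networks of width $O(N)$ and depth $L\gtrsim\log^2N$. Neither $d$ nor $d_a$ appears (Theorem 4(a)).
- **Minimax rate in every dimension.** For inputs $m_i=f(a_i)+\varepsilon_i$ with Gaussian noise, we show that the minimax error is $d\,(n\,k!)^{-1+o(1)}$ and that network training attains it (Theorem 4(b),(c)). This is our main result.

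These results concern the two regularizers and structured ReLU networks, not arbitrary Lipschitz maps. Their constants depend on the conditioning or the signal-to-noise ratio, as do the Lipschitz constants in [5].

**Organization.** Section 2 defines the networks and treats the LASSO. Section 3 analyzes the conditional mean. The longer proofs are in the Appendix.

**Notations.** We write $\mathbb B_R$ for a closed Euclidean ball of radius $R$ about the origin, and $[x]_T=\max\{-T,\min\{x,T\}\}$. The standard Gaussian measure is $\gamma$. For functions, $\|\cdot\|_q$ is the norm of $L^q(\gamma)$ and $\|\cdot\|_P$ is the norm of $L^2(P)$. Positive constants $c,C$ may change from line to line.

## 2 DaROL with structured networks

### 2.1 Preliminaries

The training set is $\mathcal S=\{(m_i,\hat a_i)\}_{i\le n}$, where the $m_i$ are i.i.d. with law $P$ and $\hat a_i=g(m_i)$. Put $\|F\|_{\mathcal S}^2=\frac1n\sum_i\|F(m_i)\|^2$. Following [5], for a network $\hat\phi$ chosen measurably from the data we define
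$$\mathcal E_{\rm learning}=\mathbb E\|g-\hat\phi\|_P^2,\qquad \mathcal E_{\rm approximation}=\mathbb E\|g-\hat\phi\|_{\mathcal S}^2 .$$
Training uses the data and the stated numerical parameters. It has no access to the forward map or the prior.

### 2.2 Tikhonov regularized data

Let $A\in\mathbb R^{d\times d_a}$ be normalized so that $\sigma^2I\preceq A^\top A\preceq I$ with $\sigma>0$, and let
$$g(m)=\operatorname*{argmin}_{a\in\mathbb R^{d_a}}\ \tfrac12\|Aa-m\|^2+\lambda\|a\|_{\ell^1}.$$

**Definition 2.1 (Unrolled network [10]).** Let $\mathcal W$ be the convex set of block matrices $W=[U\ \ G]$ with $U\in\mathbb R^{d_a\times d}$ and $G$ symmetric, $\sigma^2I\preceq G\preceq I$. Set $\phi_W(m)=x_L$, where
$$x_0=0,\qquad x_{t+1}=\operatorname{soft}_\lambda(x_t-Gx_t+Um),$$
and $\operatorname{soft}_\lambda(x)=x-[x]_\lambda$ entrywise. This is a ReLU network of width $4d_a$ and depth $L$.

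We train on the residual of the optimality conditions, as in inverse optimization [13]. Suppose that $P$ is supported in $\mathbb B_r$. Put $\zeta_i=(m_i,-\hat a_i)$, $C_i=\lambda\,\partial\|\cdot\|_{\ell^1}(\hat a_i)$ and $\beta=2r^2/\sigma^2$. Starting from $W_1=[0\ \ I]$, compute
$$u_i=W_i\zeta_i-\operatorname{proj}_{C_i}(W_i\zeta_i),\qquad W_{i+1}=\operatorname{proj}_{\mathcal W}(W_i-u_i\zeta_i^\top/\beta),$$
where matrices are projected in the Frobenius norm. Return $\hat\phi=\phi_{\bar W}$ with $\bar W=\frac1n\sum_{i\le n}W_i$.

**Theorem 1.** *For every such $A$ and $P$,*
$$\mathcal E_{\rm learning}\le \frac{2r^2}{\sigma^2}(1-\sigma^2)^{2L}+\frac{4r^2d_a}{\sigma^6n}.$$
*If $\sigma\le1/2$, $\lambda\le r/6$ and $n\ge d_a$, every estimator has error at least $r^2d_a/(64n)$ for some $A$ and $P$.*

*Proof.* We use the standard analysis of relaxed projections, followed by averaging. The optimality conditions say that $W^*\zeta_i\in C_i$ for $W^*=[A^\top\ \ A^\top A]$. They also give $\|A\hat a_i\|\le\|m_i\|$, so $\|\zeta_i\|^2\le\beta$. Since $C_i$ is convex, $\langle u_i,(W_i-W^*)\zeta_i\rangle\ge\|u_i\|^2$. Hence
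$$\|W_{i+1}-W^*\|_F^2\le\|W_i-W^*\|_F^2-\|u_i\|^2/\beta .$$
As $\|W_1-W^*\|_F^2\le d_a$, we get $\sum_i\|u_i\|^2\le\beta d_a$.

For a fresh pair $(m,\hat a)$, let $e(W)$ be the distance from $Um-G\hat a$ to $\lambda\,\partial\|\cdot\|_{\ell^1}(\hat a)$. The function $e^2$ is convex and $W_i$ is independent of $m_i$, so $\mathbb E\,e(\bar W)^2\le\beta d_a/n$. Every $v$ in this scaled subdifferential satisfies $\hat a=\operatorname{soft}_\lambda(\hat a+v)$. Since soft thresholding is nonexpansive,
$$\|x_{t+1}-\hat a\|\le(1-\sigma^2)\|x_t-\hat a\|+e(\bar W).$$
Thus $\|x_L-\hat a\|\le(1-\sigma^2)^Lr/\sigma+e(\bar W)/\sigma^2$, which gives the upper bound.

For the lower bound, let $A$ be diagonal, padded with zero rows, with independent entries $A_{ll}$ uniform on $\{1/2,1\}$. Let $m=r\mathbf e_l$ with probability $1/(2n)$ for each $l\le d_a$, and $m=0$ otherwise. Then $g(r\mathbf e_l)$ depends only on $A_{ll}$, and its two possible values are at distance $r-3\lambda\ge r/2$. This input is absent from the sample with probability at least $1/2$. The average error is therefore at least $d_a\cdot\frac1{2n}\cdot\frac12\cdot\frac{r^2}{16}$. ∎

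**Remark.** Training takes one pass over the data. The non-degeneracy condition assumed in [5] is not needed.

### 2.3 Bayesian regularized data

We whiten the noise, so that $\varepsilon\sim\gamma$, and rescale the parameter.

**Assumption 1.** The prior $\mu_0$ is a probability measure on $\mathcal A\subset\mathbb B_1$. The forward map is Borel measurable and satisfies $\|f(a)\|\le R$.

With $e_\theta(m)=\exp(\langle\theta,m\rangle-\|\theta\|^2/2)$, the conditional mean is
$$g(m)=\frac{\int a\,e_{f(a)}(m)\,d\mu_0(a)}{\int e_{f(a)}(m)\,d\mu_0(a)}.$$
For $T>0$ and a probability measure $\pi$ on pairs $(b,\theta)\in\mathbb B_1\times\mathbb B_R$, define
$$s_\pi(m)=\frac{\int b\exp[\langle\theta,m\rangle]_T\,d\pi}{\int\exp[\langle\theta,m\rangle]_T\,d\pi}.\tag{2}$$
Let $\pi_0$ be the law of $(a,f(a))$ when $a$ has law proportional to $e^{-\|f(a)\|^2/2}\mu_0$. Without the clipping, $s_{\pi_0}$ would equal $g$. For finitely supported $\pi$, formula (2) is a softmax layer, which ReLU networks can emulate.

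**Lemma 1.** *For $N\ge1$ and $0<\delta<1$, there is a ReLU network $S:\mathbb R^N\to\mathbb R^N$ of width $O(N)$ and depth $O(\log^2(2N/\delta))$ such that, for all $z\in\mathbb R^N$,*
$$\sum_l\Big|S_l(z)-\frac{e^{z_l}}{\sum_je^{z_j}}\Big|\le\delta .$$

**Definition 2.2 (ReLU operator class).** Fix such an $S$. The class $\mathcal F(N,T,\delta)$ consists of the ReLU networks
$$\phi(m)=\sum_{l=1}^Nb_l\,S_l\big(([\langle\theta_j,m\rangle]_T+c_j)_{j\le N}\big),$$
with trainable parameters $b_l\in\mathbb B_1$, $\theta_l\in\mathbb B_R$ and $c_l\in\mathbb R$.

Every member of this class is uniformly within $\delta$ of some $s_\pi$ with at most $N$ atoms, and conversely. To compare two maps of the form (2), put
$$h_\omega(m)=\exp\big([\langle\theta,m\rangle]_T+[\langle\theta',m\rangle]_T\big),\qquad \omega=(\theta,\theta')\in\mathbb B_R^2 .$$
Let $\mathcal H$ be the convex class of scalar functions $\int h_\omega\,d\nu(\omega)$, where $\nu$ is a signed measure of total variation at most one.

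**Lemma 2.** *Suppose that $\|F\|_P^2\le\Lambda\|F\|_{\mathcal S}^2+\epsilon$ for all $F\in\mathcal H$. Then, for all $\pi,\pi'$,*
$$\|s_\pi-s_{\pi'}\|_P^2\le e^{8T}\big(\Lambda\|s_\pi-s_{\pi'}\|_{\mathcal S}^2+4\epsilon\big).$$

*Proof.* The product of the two denominators lies in $[e^{-2T},e^{2T}]$. Multiplying $s_\pi-s_{\pi'}$ by it gives $\iint(b-b')h_{(\theta,\theta')}\,d\pi\,d\pi'$. The $l$th coordinate of this function belongs to $v_l\mathcal H$, where $v_l=\iint|\langle b-b',\mathbf e_l\rangle|\,d\pi\,d\pi'$. Jensen's inequality gives $\sum_lv_l^2\le4$. Apply the hypothesis to each coordinate and sum. ∎

## 3 Learning error analysis

Assumption 1 holds from now on. We consider two settings.

**(C) Compact inputs.** The law $P$ is any probability measure on $\mathbb B_r$, as in Theorem 6 of [5], and $n\ge2$. We take $T=Rr$ and any $N\ge1$, $\delta\in(0,1)$.

**(G) Gaussian measurements.** The law $P$ is that of $f(a)+\varepsilon$, where $a$ has any distribution on $\mathcal A$ and $\varepsilon\sim\gamma$ is independent of $a$. Assume $n>d\ge2$, and define
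$$D_j=\binom{d+j}{d},\qquad k=\max\{j:D_j\le n\},\qquad \rho=\frac{d}{n\,k!},\qquad \ell=\log\frac1\rho .$$
We take $T=R(k+\ell^{2/3})$, $\delta=\rho$ and any $N\ge(d_a+1)n+1$. Since $k!\le1/\rho$, we have $T=o(\ell)$ as $\rho\to0$, uniformly in $n$ and $d$.

In both settings, a *trained network* is any $\hat\phi\in\mathcal F(N,T,\delta)$ whose loss $\|g-\hat\phi\|_{\mathcal S}^2$ is within $\delta^2$ of the infimum over the class. As in [5], we do not study the cost of this minimization.

### 3.1 Approximation error

**Theorem 2.** *A trained network satisfies $\mathcal E_{\rm approximation}\le8e^{4T}/N+3\delta^2$ in setting (C), and $\mathcal E_{\rm approximation}\le C(R)\rho^2$ in setting (G).*

*Proof.* In setting (C), $g=s_{\pi_0}$ on $\mathbb B_r$. Following Maurey's sampling argument, let $\pi$ be the empirical measure of $N$ independent draws from $\pi_0$. Then
$$\|s_\pi(m)-g(m)\|\le e^T\Big\|\frac1N\sum_l(b_l-g(m))e^{\langle\theta_l,m\rangle}\Big\|.$$
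The summands are centered and have norm at most $2e^T$. Some realization therefore has $\|s_\pi-g\|_P^2\le4e^{4T}/N$. Compare $\hat\phi$ with the corresponding network.

In setting (G), write $x=\langle\theta,m\rangle$. Since $\int(b-g(m))e^x\,d\pi_0=0$,
$$\|s_{\pi_0}(m)-g(m)\|\le2e^T\int|e^x-e^{[x]_T}|\,d\pi_0 .$$
Under $P$, the variable $x$ has a sub-Gaussian tail with constants depending only on $R$. As $T\ge R\ell^{2/3}$,
$$\|s_{\pi_0}-g\|_P\le Ce^{T-cT^2}\le C\rho.\tag{3}$$
The numerators and denominators of (2) at the sample points are $(d_a+1)n$ integrals. By Carathéodory's theorem, some $\pi$ with at most $N$ atoms gives them the same values as $\pi_0$. Thus $\|g-\hat\phi\|_{\mathcal S}^2\le2\|g-s_{\pi_0}\|_{\mathcal S}^2+3\rho^2$. Take expectations and use (3). ∎

### 3.2 Generalization error

Lemma 2 reduces generalization to a sampling inequality for $\mathcal H$. Part (b) below is the main step of the analysis.

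**Lemma 3.** *(a) In setting (C), with probability at least $1-1/n$, all $F\in\mathcal H$ satisfy*
$$\|F\|_P^2\le2\|F\|_{\mathcal S}^2+Ce^{4T}\frac{\log n}{n}.$$
*(b) In setting (G), let $\kappa\in(0,1)$. With probability at least $1-\rho$, all $F\in\mathcal H$ satisfy*
$$\|F\|_P^2\le C(R,\kappa)\,\rho^{-\kappa}\big(\rho+\rho^{-1}\|F\|_{\mathcal S}^2\big).$$

**Theorem 3.** *For every $N$ and every data-dependent $\hat\phi\in\mathcal F(N,T,\delta)$,*
$$\mathcal E_{\rm learning}\le\begin{cases}Ce^{8T}\big(\mathcal E_{\rm approximation}+\delta^2+e^{4T}n^{-1}\log n\big)&\text{in (C)},\\[2pt] C(R,\kappa)\,\rho^{-\kappa}\big(\rho+\rho^{-1}\mathcal E_{\rm approximation}\big)&\text{in (G)}.\end{cases}$$

*Proof.* Let $s_\pi$ be the map within $\delta$ of $\hat\phi$. Then
$$\mathbb E\|s_{\pi_0}-s_\pi\|_{\mathcal S}^2\le3\big(\|s_{\pi_0}-g\|_P^2+\mathcal E_{\rm approximation}+\delta^2\big),$$
and $\|g-\hat\phi\|_P\le\|g-s_{\pi_0}\|_P+\|s_{\pi_0}-s_\pi\|_P+\delta$. Apply Lemma 2 on the event of Lemma 3, and use $\|s_{\pi_0}-s_\pi\|\le2$ off that event. In setting (G), use Lemma 3 with $\kappa/2$, together with (3) and $e^{8T}\le C\rho^{-\kappa/2}$. ∎

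We now combine the estimates. Let $\mathcal E^*(n,d)$ be the minimax error in setting (G) with $a_i\sim\mu_0$. That is, it is the infimum over all estimators $\hat g$ of the supremum of $\mathbb E\|g-\hat g\|_P^2$ over all $(f,\mu_0)$ satisfying Assumption 1.

**Theorem 4.** *Let $d_a\ge1$ and $\kappa\in(0,1)$.*

*(a) In setting (C), every trained network satisfies, with an absolute constant $C$,*
$$\mathcal E_{\rm learning}\le Ce^{12Rr}\Big(\frac1N+\delta^2+\frac{\log n}{n}\Big).$$

*(b) In setting (G), every trained network satisfies*
$$\mathcal E_{\rm learning}\le C(R,\kappa)\Big(\frac{d}{n\,k!}\Big)^{1-\kappa}.$$

*(c) For all $n>d\ge2$,*
$$\mathcal E^*(n,d)\ge c(R,\kappa)\,\frac{d}{(n\,k!)^{1+\kappa}}.$$

Parts (a) and (b) follow from Theorems 2 and 3. Part (c) is proved in Section 4.3. Stirling's formula gives the cases in Table 1.

| Number of measurements | Minimax error, attained by DaROL |
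|---|---|
| $d\ge2$ fixed | $\exp\big(-(1+o(1))\frac{(d!)^{1/d}}{d}\,n^{1/d}\log n\big)$ |
| $d\sim(\log n)^\alpha$, $\alpha>1$ | $n^{-\alpha/(\alpha-1)+o(1)}$ |
| $d\sim n^\alpha$, $0<\alpha<1$ | $n^{-(1-\alpha)+o(1)}$ |

*Table 1: Consequences of Theorem 4(b),(c) for fixed $R$.*

**Remark.** For fixed $R$ and any $\kappa>0$, error $\epsilon$ requires only $O(d\,\epsilon^{-1-\kappa})$ samples. Unlike (1), the generalization bound does not grow with the size of the network.

**Remark.** In the first two rows of Table 1, regularizing the data provably lowers the minimax error. From the unregularized pairs $(m_i,a_i)$, no estimator beats $c/n$: for $f=0$ and a two-point prior, it would have to estimate a Bernoulli mean. The gain relies on accurate labels. By the triangle inequality and Theorem 3, label errors of root mean square $O(\rho)$ change only the constant in (b).

## 4 Appendix

We use standard concentration and empirical process inequalities; see [4].

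### 4.1 Proof of Lemma 1

Let $J=\lceil\log_2(6N/\delta)\rceil$. A network of width $O(N)$ and depth $O(\log 2N)$ computes $x_l=(1+2^{-J}(z_l-\max z))_+$ exactly. Squaring $J$ times gives numbers $u_l\in[0,1]$ with maximum one and $|u_l-e^{z_l-\max z}|\le2^{-J}$.

Starting from $v=u/N$, apply $J$ steps of the classical division iteration $v\leftarrow(2-\sum_lv_l)v$. Each step preserves the direction of $v$ and squares $1-\sum_lv_l$. The result is within $2N2^{-J}+e^{-2^J/N}\le\delta/2$ of the softmax in $\ell^1$.

Yarotsky's construction [21, Proposition 3] multiplies two numbers in $[0,2]$ to accuracy $\epsilon$ with bounded width and depth $O(\log(2/\epsilon))$. Use it for every product, clipping the iterates to $[0,1]$ and the common factor to $[0,2]$. Each of the $2J$ rounds turns an $\ell^1$ error $e$ into at most $3e+N\epsilon$. It suffices to take $\epsilon=\delta/(2N9^J)$. ∎

### 4.2 Proof of Lemma 3

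Throughout, $\vartheta=\theta+\theta'\in\mathbb B_{2R}$.

**Part (a).** We use the following consequence of [20, Lemma 3.6]. For $n$ i.i.d. vectors in the unit ball of a separable Hilbert space, the true and empirical second moment operators satisfy $\Sigma\preceq2\hat\Sigma+C(\log n/n)I$ with probability at least $1-1/n$.

Consider the kernel $\exp(\tau\langle m,m'\rangle)$ on $\mathbb B_r$, with $\tau=2R/r$. It is bounded by $e^{2T}$, and $h_\omega$ is its section at $\vartheta/\tau$. So each $F\in\mathcal H$ has squared norm at most $e^{2T}$ in the reproducing kernel space. Apply the operator inequality to the feature vectors divided by $e^T$. This proves (a).

**Conventions for part (b).** Put $\eta=\kappa/10$. Constants and $o(\cdot)$ terms depend only on $R$ and $\eta$, and limits are taken as $\rho\to0$. We may assume that $\rho$ is small, since otherwise $|F|\le e^{2T}\le C$. Write $X\lessapprox Y$ if $X\le e^{o(\ell)}Y$. Call a quantity *negligible* if it is $O(\rho^q)$ for every $q$.

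Let $K$ be the least integer with $K!\ge\rho^{-2}$. Then
$$k<K=O(\ell/\log\ell),\qquad K^K\lessapprox\rho^{-2},\qquad C^K,\ e^T,\ \ell\lessapprox1 .$$
The density $Z=dP/d\gamma$ is an average of functions $e_\theta$ with $\theta\in\mathbb B_R$. By Jensen's inequality,
$$\int Z^q\,d\gamma\le e^{q(q-1)R^2/2}\qquad(q\notin(0,1)).\tag{4}$$
By Cauchy–Schwarz, every Borel set $E$ therefore satisfies
$$P(E)\le C\gamma(E)^{1/2},\qquad\gamma(E)\le CP(E)^{1/2}.\tag{5}$$
Splitting on $\{Z>\rho^{-\eta}\}$ and using (4) shows that $\|F\|_P^2\le\rho^{-\eta}\|F\|_2^2$ plus a negligible term. It therefore suffices to prove that, with probability at least $1-\rho$,
$$\|F\|_2\le\rho^{-2\eta}\big(\rho^{1/2}+\rho^{-1/2}\|F\|_{\mathcal S}\big)\qquad\text{for all }F\in\mathcal H.\tag{6}$$

For $F=\int h_\omega\,d\nu$, put $F_j(m)=\int\sum_{i<j}\langle\vartheta,m\rangle^i/i!\,d\nu$. Gaussian tails show that $\|h_\omega-e^{\langle\vartheta,\cdot\rangle}\|_4$ is negligible. The Taylor remainder of $e^x$ is at most $|x|^je^{|x|}/j!$, so
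$$\|F-F_j\|_4\le C^{j+1}/\sqrt{j!}+\text{a negligible term}.\tag{7}$$

We also need a Gaussian form of the Remez inequality.

**Lemma 4.** *Let $0<c\le1$. If $p$ has degree at most $j$ and $\gamma(|p|>1)\le e^{-cd}$, then $|p(x)|\le\big(C(c)(1+\|x\|/\sqrt d)\big)^j$ for all $x\in\mathbb R^d$.*

*Proof.* Put $b=c/(6+6\|x\|/\sqrt d)$ and let $\xi\sim\gamma$. For $0\le t\le b$, the density of $tx+(1-t)\xi$ relative to $\gamma$ has squared $L^2(\gamma)$ norm at most $(1-t)^{-d}e^{t^2\|x\|^2}\le e^{cd/2}$. By Cauchy–Schwarz, $|p(tx+(1-t)\xi)|>1$ has probability at most $e^{-c/4}$.

By Fubini's theorem, for some $\xi$ this polynomial in $t$ is bounded by one on a subset of $[0,1]$ of measure at least $s=b(1-e^{-c/4})$. The classical Remez inequality bounds it by $(4/s)^j$ on $[0,1]$. Take $t=1$. ∎

Set $B=10^{6/\eta}$. We distinguish two cases.

#### Low dimension: $d\le Bk$

Here $n<D_{k+1}\le C^k$. Thus $n\lessapprox1$, $k\to\infty$ and $k^k=\rho^{-1+o(1)}$. Put $j=\lfloor(1-\eta)k\rfloor$, $D=D_j$ and $u=n/D$. Then
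$$u\ge(1+d/k)^{k-j}\ge e^{\eta d/(1+B)}.$$
The function $1-(2e^2u)^{-1/(u-1)}$ is continuous, less than one, and $O(\log u/u)$ at infinity. It is therefore at most $u^{-c}$ on $[e^{\eta/(1+B)},\infty)$. Hence, for some $c_1>0$,
$$2eu\,(1-e^{-c_1d})^{u-1}\le e^{-1}.\tag{8}$$
Choose $A_0$ so that $P(\|m\|>A_0\sqrt d)+e^{-c_1d}\le e^{-c_1d/2}$ for every $d$. Define
$$\bar w=\frac{(2RA_0\sqrt d)^je^{2RA_0\sqrt d}}{j!},\qquad w(m)=\max\Big\{\bar w,\ \sup_\omega\Big|h_\omega(m)-\sum_{i<j}\frac{\langle\vartheta,m\rangle^i}{i!}\Big|\Big\}.$$
For large $k$ we have $RA_0\sqrt d\le T$, so $w=\bar w$ on $\mathbb B_{A_0\sqrt d}$. Also $\bar w\lessapprox d^{j/2}k^{-j}$.

Let $Q$ be the set of polynomials of degree at most $j$ with $|p(m_i)|\le w(m_i)$ for all $i$. We bound it by a sample compression argument [16]. Almost surely, interpolation at any $D$ sample points is uniquely solvable. So $Q$ is a bounded polytope, and each vertex interpolates values $\pm w(m_i)$ at $D$ of the points.

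There are at most $\binom nD2^D\le(2eu)^D$ such interpolants, and each is independent of the other $n-D$ points. An interpolant with $P(|p|>w)>e^{-c_1d}$ belongs to $Q$ with conditional probability at most $(1-e^{-c_1d})^{n-D}$. By (8), except with probability $e^{-D}$, every vertex satisfies
$$P(|p|>\bar w)\le e^{-c_1d/2}.$$
Since $d\ge2$, we have $D\ge j^2/2\ge\ell$, so $e^{-D}\le\rho$.

Apply (5) to the set $\{|p|>\bar w\}$ when $d$ is large, and to its complement when $d$ is bounded. This gives $\gamma(|p|>\bar w)\le e^{-c_2d}$. Lemma 4 and $\int\|x\|^{2j}d\gamma\le(d+2j)^j$ now yield
$$\|p\|_2\le C^k(k/d)^{j/2}\,\bar w$$
for every vertex, and by convexity for all $p\in Q$.

For $F\in\mathcal H$ we have $|F_j(m_i)|\le w(m_i)+\sqrt n\|F\|_{\mathcal S}$. Hence $F_j\in(1+\sqrt n\|F\|_{\mathcal S}/\bar w)Q$. Together with (7), this gives
$$\|F\|_2\lessapprox k^{-j/2}+k^{j/2}\|F\|_{\mathcal S}\lessapprox\rho^{(1-\eta)/2}+\rho^{-1/2}\|F\|_{\mathcal S},$$
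which proves (6).

#### High dimension: $d>Bk$

We use the small-ball method [17] after splitting off the Hermite components of low degree. Put
$$j=\max\{0,k-\lceil\eta K\rceil\},\qquad\alpha=\rho^{1/2-2\eta},\qquad\beta=100^{-K},\qquad\Delta=\sqrt{d/(n\,j!)}.$$
Let $D$ now be the dimension of the space of polynomials of degree less than $j$. We claim that
$$\Delta\lessapprox\rho^\eta\alpha,\qquad (D+1)/n\le10^{-6K}.\tag{9}$$
The first bound follows from $\Delta^2\le\rho K^{\eta K+1}$. If $j\ge1$, the second follows from $D+1\le D_j\le B^{-(k-j)}D_k$. If $j=0$, it follows from $1/n\le\Delta^2\le\rho^{1/2}$. In particular, any quantity that is $\lessapprox\Delta$ is $o(\beta\alpha)$.

Let $\mathcal H_\alpha=\{F\in\mathcal H:\|F\|_2=\alpha\}$.

*Small-ball bound.* For $F\in\mathcal H_\alpha$, (7) gives $\|F-F_K\|_4\le\alpha$. Gaussian hypercontractivity, $\|p\|_4\le3^{\deg(p)/2}\|p\|_2$, then gives $\|F\|_4\le3^{K/2+1}\alpha$. By the Paley–Zygmund inequality and (5), $P(|F|\ge\alpha/2)\ge c\,81^{-K}$. Therefore
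$$\int\min\{|F|,\alpha\}\,dP\ge\beta\alpha.\tag{10}$$

*Decomposition.* For $0\le v\le4R^2$, expand
$$\exp\big(zx+(1-z^2)v/2\big)=\sum_{i\ge0}H_i(x,v)z^i .$$
With $x=\langle\vartheta,m\rangle$ and $v=\|\vartheta\|^2$, the $H_i$ are the Hermite components of $e^{\langle\vartheta,m\rangle}$. Cauchy's estimate gives
$$|H_i(x,v)|\le Cu^{-i}e^{u|x|+2R^2u^2}\qquad(u>0).\tag{11}$$
The same bound holds for $\nabla H_i$ with an extra factor $1+u^2$. Put $q=\sum_{i\ge j}H_i$ and $t=\sqrt\ell\,(\log\ell)^{1/4}\le T$. For $u=2+\sqrt j$ we have $ut+u^2=o(\ell)$, so
$$|q|+\|\nabla q\|\lessapprox1/\sqrt{j!}\qquad\text{for }|x|\le2t.\tag{12}$$

Write $h_\omega=p_\omega+q_\omega+r_\omega$, where
$$p_\omega=\sum_{i<j}H_i(x,v),\qquad q_\omega=q([x]_{2t},v).$$
Integration against $\nu$ gives $F=p_F+q_F+r_F$. The remainder $r_\omega(m)$ vanishes unless $|\langle\theta,m\rangle|>t$ or $|\langle\theta',m\rangle|>t$. This event has negligible probability, and (11) with $u=1$ gives $\|r_\omega\|_P\lessapprox1$. So $\int|r_F|\,dP$ is negligible.

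*The remainder on the sample.* Since $\log n\le\log d+\ell$, with probability at least $1-\rho^2$ all $\|m_i\|$ are at most $r_0=C\sqrt{d+\ell}$. On this event we claim that
$$|r_\omega(m_i)|\lessapprox d^{j/2}/j!\qquad\text{for all }\omega\text{ and }i.\tag{13}$$
This is immediate for $j=0$. For $j\ge1$, (12) and $j\le d$ give the bound for $q_\omega$. Taking $u=j/r_0$ in (11) gives $|H_l|\lessapprox(r_0/j)^l$ at the sample points, uniformly in $l$.

- If $r_0\le j/2$, no clipping occurs in $h_\omega$. Summing over $l\ge j$ gives $|h_\omega-p_\omega|\lessapprox(r_0/j)^j$.
- If $r_0>j/2$, then $|h_\omega|+|p_\omega|\lessapprox\max\{1,(r_0/j)^j\}\lessapprox(r_0/j)^j$.

Finally, $r_0^j\lessapprox d^{j/2}$, because $(1+\ell/d)^j\le(1+\ell/j)^j\le(1+\ell/K)^K\lessapprox1$. This proves (13).

We next count the nonzero terms. Let $\Xi$ be the Gaussian matrix with rows $\varepsilon_i$, and let $\psi(\theta)=\operatorname{dist}(\Xi\theta,[-t/4,t/4]^n)$. For $\theta\in\mathbb B_R$, this is $R$-Lipschitz in $\Xi$, and $\mathbb E\psi(\theta)^2\le n\rho\le d$. Take an $R/2$-net of $\mathbb B_R$ with at most $5^d$ points. Gaussian concentration gives $\psi\le C\sqrt{d+\ell}$ on the net with probability at least $1-\rho^2$. The convex hull of the net contains $\mathbb B_{R/2}$ and $\psi$ is convex, so
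$$\operatorname{dist}(\Xi\theta,[-t/2,t/2]^n)^2\le C(d+\ell)\qquad\text{for all }\theta\in\mathbb B_R .$$
An index with $|\langle\theta,m_i\rangle|>t$ has $|\langle\theta,\varepsilon_i\rangle|>t-R^2\ge t/2+1$. There are therefore at most $C(d+\ell)\lessapprox d$ such indices. Since $d^{j+1}/(j+1)!\le D_{j+1}\le n$, (13) gives
$$\sup_{F\in\mathcal H}\frac1n\sum_i|r_F(m_i)|\lessapprox\frac dn\cdot\frac{d^{j/2}}{j!}\le\sqrt{j+1}\,\Delta .\tag{14}$$

*Uniform deviation.* For $F\in\mathcal H_\alpha$, the polynomial $p_F$ is an orthogonal projection of the unclipped version of $F$. Hence $\|p_F\|_2\le2\alpha$ and $\|p_F\|_P\le C\|p_F\|_4\le C3^{j/2}\alpha$. By (9), the Rademacher complexity of these polynomials is at most $C3^{j/2}\alpha\sqrt{D/n}=o(\beta\alpha)$.

The complexity of the functions $q_F$ is at most that of $\{\pm q_\omega\}$. By (12), $|q_\omega|\lessapprox1/\sqrt{j!}$, and the map $\vartheta\mapsto q_\omega$ has Lipschitz constant $\lessapprox(1+\|\Xi\|_{\rm op}/\sqrt n)/\sqrt{j!}$ for $\|\cdot\|_{\mathcal S}$. Since $\mathbb E\|\Xi\|_{\rm op}\le2\sqrt n$, Dudley's entropy bound over $\mathbb B_{2R}$ shows that this complexity is $\lessapprox\Delta$.

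Apply symmetrization, contraction and the bounded differences inequality to the functions $\min\{|p_F+q_F|,\alpha\}$. With probability at least $1-\rho^2$, their true means exceed their empirical means by at most
$$o(\beta\alpha)+\alpha\sqrt{\ell/n}=o(\beta\alpha),$$
where we used (9) and $\ell\le K\log K$.

Combining this with (10), (14) and the bound on $\int|r_F|\,dP$, we obtain $\|F\|_{\mathcal S}\ge\beta\alpha/2$ on $\mathcal H_\alpha$. The total failure probability is at most $3\rho^2\le\rho$. Any $F\in\mathcal H$ with $\|F\|_2>\alpha$ can be scaled into $\mathcal H_\alpha$. Hence $\|F\|_2\le\max\{\alpha,2\|F\|_{\mathcal S}/\beta\}$ on $\mathcal H$, which proves (6). ∎

### 4.3 Proof of Theorem 4(c)

Again let $\eta=\kappa/10$. We use only the first coordinate of $a$, so we may assume that $\hat g$ is scalar and $|\hat g|\le1$.

Let $\varpi$ be a probability measure on a finite set $\Theta\subset\mathbb B_R$, and let $\nu$ be a signed measure with $|\nu|\le\varpi/2$. Choose distinct $a_\theta\in[1/2,1]$ and a smooth $f$ with values in $\mathbb B_R$ such that $f(\pm a_\theta)=\theta$. Give $\pm a_\theta$ the prior masses $(\varpi(\theta)\pm\nu(\theta)/a_\theta)/2$. This admissible problem has
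$$g=Y/Z,\qquad dP=Z\,d\gamma,\qquad Y=\int e_\theta\,d\nu,\qquad Z=\int e_\theta\,d\varpi .\tag{15}$$

**A bound for all dimensions.** Put $j=k+2$ and $t_s=R\sqrt{s/j}$ for $0\le s\le j$. In one variable, orthonormalize $e_{t_0},\dots,e_{t_j}$ in $L^2(\gamma)$ to obtain $\psi_i=\sum_{s\le i}c_{is}e_{t_s}$, with $\psi_0=1$.

We first bound the coefficients. Let $\sum_ly_lt^l$ be the Lagrange polynomial of the node $t_s$ among $t_0,\dots,t_i$. The Hermite polynomials satisfy $\langle e_t,\mathrm{He}_l\rangle=t^l$ and $\|\mathrm{He}_l\|_2=\sqrt{l!}$. Hence $c_{is}=\langle\psi_i,\sum_ly_l\mathrm{He}_l\rangle$, and $|c_{is}|\le\sqrt{i!}\sum_l|y_l|$. For $i\ge1$ we have $|t_s-t_{s'}|\ge R|s-s'|/(2\sqrt{ij})$, so
$$\sum_s|c_{is}|\le\sqrt{i!}\,\Big(\frac{2(1+R)\sqrt{ij}}R\Big)^i\sum_s\frac1{s!(i-s)!}\le(C\sqrt j)^i .$$

Now take the tensor products of the $\psi_i$ whose indices sum to at most $j$. These are $D_j$ orthonormal functions $\Psi_l=\int e_\theta\,d\nu_l$ on $\mathbb R^d$. Each $\nu_l$ is finitely supported in $\mathbb B_R$ and has total variation at most $\Lambda=(C\sqrt j)^j$. Keep $M=\min\{2n,D_j\}$ of them. Since $n<D_{k+1}$, we have $1-n/M\ge1/(k+3)$.

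In (15), take $\nu=(2M\Lambda)^{-1}\sum_lz_l\nu_l$ with $z\in[-1,1]^M$. Take $\varpi$ to be $(M\Lambda)^{-1}\sum_l|\nu_l|$ with the remaining mass placed at zero. Then $P$ does not depend on $z$. Given the inputs, the labels are a linear function of $z$ whose kernel has dimension at least $M-n$.

We apply the van Trees argument [9]. Give $z$ the density $p(z)=\prod_l\frac{15}{16}(1-z_l^2)^2$, whose Fisher information matrix is $10I$. Put $\hat z_l=2M\Lambda\langle Z\hat g,\Psi_l\rangle$. For a unit vector $u$ in the kernel, $\hat z$ is constant in direction $u$. Integration by parts, conditionally on the inputs, gives
$$\mathbb E\big[\langle u,\hat z-z\rangle\,\partial_u\log p(z)\big]=1 .$$
Thus $\mathbb E\langle u,\hat z-z\rangle^2\ge1/10$. Summing over an orthonormal basis of the kernel and using Bessel's inequality, we get
$$\mathbb E\|Y-Z\hat g\|_2^2\ge\frac{M-n}{40M^2\Lambda^2}\ge\frac{c^k}{n\,k!}.$$
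Hölder's inequality and (4) give $\|Y-Z\hat g\|_2^2=\int(g-\hat g)^2Z\,dP\le C\|g-\hat g\|_P^{2/(1+\eta)}$. By Jensen's inequality,
$$\mathcal E^*(n,d)\ge c\,(n\,k!)^{-1-2\eta}.$$
This proves (c) when $d\le n^\eta$ or $n$ is bounded.

**Recovering the factor $d$.** Suppose now that $d>n^\eta$ and $n$ is large. We must limit the information carried by exact real labels. We superpose signals at geometric scales, an idea from [7]. The following inequality is a form of the projection entropy bound for self-similar measures [8].

**Lemma 5.** *Let $V_0,V_1,\dots$ be i.i.d. on a finite set, let $y$ map that set into $\mathbb R^p$, and let $X=\sum_{s\ge0}\tau^sy(V_s)$ with $0<\tau<1$. Then $I(V_0;X)\le p\log(1/\tau)$.*

*Proof.* Let $\xi$ be an independent standard Gaussian vector and put $J(u)=h(X+u\xi)-h(u\xi)$, where $h$ is differential entropy. Since $X$ is bounded, $0\le J(u)\le\frac p2\log(1+C_X/u^2)$. Self-similarity gives $I(V_0;X+u\xi)=J(u)-J(u/\tau)$. The average over $u=\tau,\dots,\tau^s$ telescopes, so
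$$\liminf_{s\to\infty}I(V_0;X+\tau^s\xi)\le p\log(1/\tau).$$
Mutual information is lower semicontinuous under weak convergence, which gives the claim. ∎

*A separated family.* Put $N=\lceil n^{1+3\eta}/d\rceil$ and $M=\lceil\exp(d^{1-\eta})\rceil$. By Hoeffding's inequality and a union bound, there are $NM$ vectors $\theta_{l,v}\in\{\pm R/\sqrt d\}^d$ whose pairwise inner products are at most $R^2d^{-\eta/3}$ in absolute value. For $V\in\{1,\dots,M\}^N$, put $Y_V=\frac1N\sum_le_{\theta_{l,V(l)}}$.

Let $q=\lceil9/\eta^2\rceil$, so that $2Nd^{-q\eta/3}\le1/2$. The Gram matrix $\langle e_\theta,e_{\theta'}\rangle=e^{\langle\theta,\theta'\rangle}$ dominates $\langle\theta,\theta'\rangle^q/q!$ in the positive semidefinite order. By diagonal dominance, $\|Y_V-Y_{V'}\|_2^2\ge c/N$ whenever $V$ and $V'$ differ in at least $N/2$ places.

Put $\Gamma(y)=y/(2+2y)$. For $y,y'\ge0$ we have $|y-y'|=2(1+y)(1+y')|\Gamma(y)-\Gamma(y')|$. For such $V,V'$, Hölder's inequality and (4) therefore give
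$$\|\Gamma(Y_V)-\Gamma(Y_{V'})\|_2\ge4\epsilon,\qquad\epsilon^2=cN^{-1-\eta}.\tag{16}$$

Draw $V_0,V_1,\dots$ independently and uniformly. Put $\tau=\epsilon e^{-R^2/2}/2$ and $W=(1-\tau)\sum_s\tau^sY_{V_s}$. Use (15) with $Z=(1+W)/2$ and $Y=W/4$. Then $g=\Gamma(W)$ and $\|g-\Gamma(Y_{V_0})\|_2\le\epsilon/2$. Let $\hat V$ minimize $\|\hat g-\Gamma(Y_V)\|_2$. By (16), if $\|\hat g-g\|_2\le\epsilon$, then $\hat V$ differs from $V_0$ in fewer than $N/2$ places. Call the latter event *success*.

*Simulating the data.* The law of the inputs depends on $W$, so we generate them by rejection sampling. Draw $n'=\lceil4n^{1+\eta}\rceil$ independent points $x_i\sim\gamma$, and accept $x_i$ with probability $\min\{1,Z(x_i)/n^\eta\}$. Since $Z\ge1/2$, at least $n$ points are accepted with probability $1-o(1)$. By (4), the law of an accepted point is within $\int(Z-n^\eta)_+\,d\gamma=O(n^{-2})$ of $P$ in total variation. The first $n$ accepted points and their labels thus reproduce $\mathcal S$ up to total variation $o(1)$, uniformly in $W$.

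The simulation uses $W$ only through $(W(x_i))_{i\le n'}$. By Lemma 5, applied conditionally on the $x_i$, it carries information at most $n'\log(1/\tau)$ about $V_0$. A Hamming ball of radius $N/2$ has at most $2^NM^{N/2}$ elements. Fano's inequality therefore bounds the probability of success on the simulated data by
$$\frac{n'\log(1/\tau)+\log2}{\frac N2\log M-N\log2}=O(n^{-\eta}\log n).$$

On the true data, it follows that $\|\hat g-g\|_2>\epsilon$ with probability at least $1/2$. Since $Z\ge1/2$,
$$\mathcal E^*(n,d)\ge\frac{\epsilon^2}4\ge c\,d\,n^{-1-5\eta}\ge\frac{c\,d}{(n\,k!)^{1+\kappa}}.\qquad∎$$
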